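# A CORNER CONDITION FOR OPTIMAL CONTROL PROBLEMS WITH NONSMOOTH STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The standard necessary conditions for problems with a Lipschitz state constraint $h(x)\le 0$ let the costate jump in any direction of the hybrid subdifferential of $h$, subject in the autonomous case to conservation of the Hamiltonian. We ask which of these jumps are really needed. We consider autonomous differential inclusions, possibly nonconvex and unbounded, under the one-sided Lipschitz hypothesis of Vinter and Zheng. The multipliers can be chosen so that every jump, at an interior time near which the optimal velocity is bounded, is a sum of two vectors in the cone generated by the hybrid subdifferential. One has nonnegative product with an incoming velocity, and the other has nonpositive product with an outgoing velocity. This is automatic for smooth constraints, but at re-entrant boundary points it excludes arcs which satisfy the standard conditions. It also holds for measurably time dependent dynamics if the optimal velocity has one-sided limits everywhere.

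A converse is proved for minimum time problems with a fixed, compact, smooth, strictly convex velocity set containing the origin in its interior. The strengthened conditions characterize the arcs whose short subarcs are optimal for constraints with subgradients arbitrarily near a prescribed compact convex set not containing the origin.

*Mathematics Subject Classification.* 49K21, 49J52.

*Key words and phrases.* State constraint, hybrid subdifferential, jump condition, Euler Lagrange condition, differential inclusion.

## 1. INTRODUCTION

A pathwise state constraint enters necessary conditions of optimality through a measure, whose atoms cause the costate to jump. We study these jumps for the problem

$$
\text{(P)}\qquad
\begin{aligned}
&\text{Minimize } g(x(0),x(1))\text{ over } x\in W^{1,1}([0,1];\mathbb R^n)\text{ such that}\\
&\dot x(t)\in F(t,x(t))\ \text{a.e.},\quad (x(0),x(1))\in C,\quad h(t,x(t))\le 0\ \text{for all }t .
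\end{aligned}
$$

Let $\bar x$ be a minimizer. Extending work of Ioffe [8] on problems without state constraints, Vinter and Zheng [13] obtained a costate

$$q(t)=p(t)+\int_{[0,t)}\gamma\,d\mu ,$$

with $p$ absolutely continuous and $\mu$ a nonnegative measure, which satisfies the extended Euler Lagrange, Weierstrass and transversality conditions. The direction $\gamma$ is subject to

$$\gamma(t)\in\partial_x^>h(t,\bar x(t))\quad \mu\text{-a.e.}\tag{1}$$

The set on the right is a version of Clarke's hybrid subdifferential [3], and is defined as a convex hull.

The hypotheses on the dynamics have since been relaxed [4], [2], [9], but the explicit conditions on $\gamma$ are still of the form (1). The Euler Lagrange and Weierstrass conditions hold only almost everywhere, and do not see a single instant. For autonomous problems it is also known that the Hamiltonian

$$H(x,q):=\sup\{q\cdot v: v\in F(x)\}$$

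is constant, and so has the same value on both sides of a jump. See Arutyunov and Aseev [1], Vinter [12] and Palladino and Vinter [11]. To our knowledge these are the only general restrictions on a jump.

If $h=h(x)$ is smooth, more is true. Suppose that $\bar x$ reaches the boundary with velocity $a$ and continues with velocity $b$. Feasibility alone gives

$$\gamma\cdot a\ \ge\ 0\ \ge\ \gamma\cdot b .\tag{2}$$

Inequalities of this kind underlie the regularity theory of Hager [7] and of Galbraith and Vinter [6]. For Lipschitz $h$ they fail. A shortest path round the corner of a polygon has $q=\dot{\bar x}$, and its jump $b-a$ violates both of them. Our question is whether anything of (2) survives the convexification in (1).

The answer is that the jump can be split as

$$q(t+)-q(t-)=\nu^-+\nu^+,\qquad \nu^-\cdot a\ \ge\ 0\ \ge\ \nu^+\cdot b,\tag{3}$$

with $\nu^\pm$ in the cone generated by the hybrid subdifferential. Theorem 3 proves this for autonomous problems under the hypotheses of [13], at all interior times near which $\dot{\bar x}$ is bounded. There $a$ and $b$ are suitable one-sided cluster values of $\dot{\bar x}$. Theorem 5 allows $F$ to be measurable in time, provided $\dot{\bar x}$ has one-sided limits. An example in $\mathbb R^3$ shows that (3) does not follow from the earlier conditions. Theorem 6 shows, for a class of minimum time problems with state independent dynamics, that (3) is all that was missing from them, up to an arbitrarily small enlargement of the subdifferential and on short subarcs.

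Behind (3) is the following variation. The incoming and outgoing parts of $\bar x$ are pushed into the constraint set in different directions, so that they meet early and a short time interval containing the atom can be deleted. Cutting a corner and correcting elsewhere is a familiar idea, for instance in sub-Riemannian geometry [10].

To combine this variation with nonsmooth dynamics we use the change of time of Dubovitskii and Milyutin [5], in which the clock may stop, and Ekeland's principle in the manner of Clarke [3]. We also penalize changes of velocity near the atom. This prevents approximate minimizers from rounding off the corner.

We write $B$ for the closed unit ball, $d_A$ for the distance to $A$, and $\sigma_A$ for the support function of $A$. The symbols $N_A$ and $\partial$ denote the limiting normal cone and limiting subdifferential, for whose calculus we refer to [12]. The norm on $W^{1,1}$ is $|x(0)|+\|\dot x\|_{L^1}$, $\|p\|$ is the supremum norm, and $\|\mu\|$ is the total mass. We put $q(1+):=p(1)+\int_{[0,1]}\gamma\,d\mu$.

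**Definition 1.** The *hybrid subdifferential* is

$$\partial_x^>h(t,x):=\operatorname{co}\{\lim\xi_i:\ \xi_i\in\partial_xh(t_i,x_i),\ (t_i,x_i)\to(t,x),\ h(t_i,x_i)>0\}.$$

It is written $\partial^>h(x)$ if $h$ does not depend on $t$.

Let $\mathcal T$ be the set of $t\in(0,1)$ near which $\dot{\bar x}$ is essentially bounded. For $t\in\mathcal T$, the set $D^-(t)$ of *incoming velocities* consists of those $a$ for which

$$\{s\in(t-\eta,t):|\dot{\bar x}(s)-a|<\eta\}$$

has positive measure for every $\eta>0$. The set $D^+(t)$ of *outgoing velocities* is defined in the same way with $(t,t+\eta)$.

The sets $D^\pm(t)$ are nonempty and compact. Outside a null set, the distance from $\dot{\bar x}(s)$ to $D^\pm(t)$ tends to zero as $s\to t\pm$.

## 2. THE CORNER CONDITION

Let $\bar x$ be a $W^{1,1}$ local minimizer for (P). The hypotheses of [13] are the following, for some $\delta>0$.

- (H1) $C$ is closed and $g$ is Lipschitz near $(\bar x(0),\bar x(1))$.
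- (H2) $F$ is $\mathcal L\times\mathcal B$ measurable with nonempty closed values. There are $k_F\in L^1$ and $\beta_F\ge0$ such that, for a.e. $t$, $\operatorname{Gr}F(t,\cdot)$ is closed and
$$F(t,x')\cap(\dot{\bar x}(t)+\rho B)\subset F(t,x)+(k_F(t)+\beta_F\rho)|x-x'|B$$
for all $\rho\ge0$ and $x,x'\in\bar x(t)+\delta B$.
- (H3) On $\{(t,x):|x-\bar x(t)|\le\delta\}$, $h$ is upper semicontinuous, and Lipschitz in $x$ with rank $k_h$.

**Theorem 2** (Vinter and Zheng [13, Theorem 4]). *Under (H1)–(H3) there are $p\in W^{1,1}$, $\lambda\ge0$, a nonnegative measure $\mu$ and a $\mu$-integrable function $\gamma$ such that*

- (i) $\lambda+\|p\|+\|\mu\|=1$,
- (ii) $\dot p(t)\in\operatorname{co}\{\zeta:(\zeta,q(t))\in N_{\operatorname{Gr}F(t,\cdot)}(\bar x(t),\dot{\bar x}(t))\}$ *a.e.,*
- (iii) $(p(0),-q(1+))\in\lambda\partial g(\bar x(0),\bar x(1))+N_C(\bar x(0),\bar x(1))$,
- (iv) $q(t)\cdot\dot{\bar x}(t)\ge q(t)\cdot v$ *for all $v\in F(t,\bar x(t))$, a.e.,*
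- (v) $\gamma(t)\in\partial^>_xh(t,\bar x(t))$ *$\mu$-a.e., and* $\operatorname{supp}\mu\subset\{t:h(t,\bar x(t))=0\}$.

Our main result adds condition (vii) below to these and to the constancy of the Hamiltonian.

**Theorem 3.** *Assume (H1)–(H3), with $F$ and $h$ independent of $t$. Then there are multipliers satisfying (i)–(v), and a constant $c$, such that*

- (vi) $q(t)\cdot\dot{\bar x}(t)=c$ *a.e.,*
- (vii) *for every atom $t\in\mathcal T$ of $\mu$ there are $\theta\in[0,1]$, $\xi^\pm\in\partial^>h(\bar x(t))$, $a\in D^-(t)$ and $b\in D^+(t)$ with*
$$\gamma(t)=\theta\xi^-+(1-\theta)\xi^+,\qquad \theta\,\xi^-\cdot a\ \ge\ 0\ \ge\ (1-\theta)\,\xi^+\cdot b .$$

This is (3), with $\nu^-=\theta\mu(\{t\})\xi^-$ and $\nu^+=(1-\theta)\mu(\{t\})\xi^+$. Taking one-sided limits in (iv) and (vi) gives

$$q(t-)\cdot a=q(t+)\cdot b=H(\bar x(t),q(t\pm))=c\quad\text{for all }a\in D^-(t),\ b\in D^+(t).\tag{4}$$

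In terms of the *intermediate costate* $q^*:=q(t-)+\nu^-=q(t+)-\nu^+$, the inequalities in (vii) therefore read

$$q^*\cdot a\ge c,\qquad q^*\cdot b\ge c .\tag{5}$$

**Corollary 4.** *Let $t\in\mathcal T$ be an atom of the measure in Theorem 3.*

(a) *If $F(\bar x(t))$ is bounded, then $q(t-)$ is joined to $q(t+)$ by a planar Lipschitz path on which $H(\bar x(t),\cdot)=c$, and whose derivative lies a.e. in $\mathbb R_+\partial^>h(\bar x(t))$.*

(b) *If $F(\bar x(t))$ is strictly convex, $c\ne0$ and $\gamma(t)$ is an extreme point of $\partial^>h(\bar x(t))$, then $D^-(t)=D^+(t)$ is a single point.*

*Proof.* (a) On $[0,1]^2$ let $\varphi(\alpha,\beta):=H(\bar x(t),q(t-)+\alpha\nu^-+\beta\nu^+)$. This function is convex and continuous. By (4) and (5), $\varphi\le c$ on the diagonal, and $\varphi\ge c$ where $\beta=0$ or $\alpha=1$. Hence

$$\beta(\alpha):=\min\{\beta\in[0,1]:\varphi(\alpha,\beta)\le c\}$$

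is convex, continuous and nondecreasing, with $\beta(0)=0$. Follow its graph, and then the segment from $(1,\beta(1))$ to $(1,1)$. Along this path $\varphi=c$ and both coordinates are nondecreasing.

(b) By (4), $D^-(t)=\{a\}$ and $D^+(t)=\{b\}$. Extremality puts $q^*$ on the segment $[q(t-),q(t+)]$, so $H(\bar x(t),q^*)\le c$. By (5), $q^*\neq0$ and both $a$ and $b$ maximize $q^*\cdot v$ over $F(\bar x(t))$. Thus $a=b$. $\square$

When $F$ is only measurable in time there is no conservation law (vi). The splitting nevertheless persists along arcs with regulated velocity.

**Theorem 5.** *Assume (H1)–(H3), with $h$ independent of $t$. Suppose that $\dot{\bar x}$ agrees a.e. with a function having finite one-sided limits everywhere on $[0,1]$. Then there are multipliers satisfying (i)–(v) such that, for $\mu$-a.e. $t\in(0,1)$,*

$$\gamma(t)=\theta\xi^-+(1-\theta)\xi^+,\qquad \theta\,\xi^-\cdot\dot{\bar x}(t-)=-(1-\theta)\,\xi^+\cdot\dot{\bar x}(t+)\ \ge 0\tag{6}$$

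*for some $\theta\in[0,1]$ and $\xi^\pm\in\partial^>h(\bar x(t))$. In particular $\gamma(t)\cdot\dot{\bar x}(t)=0$ at $\mu$-a.e. interior time at which the two one-sided limits agree.*

Theorems 3 and 5 are proved in Sections 4 and 5.

*Comments.* (1) Condition (vii) does not follow from (i)–(vi). In $\mathbb R^3$ take

$$h(x)=\min\{x_1,x_2,x_3\},\qquad a=\tfrac13(-2,1,-2),\qquad b=\tfrac13(2,2,-1),$$

and minimize $\frac12\int_0^1|\dot x|^2$ with $x(0)=-a/2$ and $x(1)=b/2$. With the integral as a fourth state this has the form (P), the velocity set being $\{(v,\alpha):\alpha\ge|v|^2/2\}$.

The broken line with velocities $a$ and $b$ meets the boundary only at $t=\frac12$, where $\partial^>h(0)$ is the unit simplex. Conditions (i)–(v) force $\lambda>0$ and make the first three components of the costate equal to $\lambda\dot x$. Since $|a|=|b|$ and $b-a=\frac13(4,1,1)$ has positive entries, all of (i)–(vi) can be satisfied.

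Condition (vii) would require $b-a=\nu^-+\nu^+$ with $\nu^\pm\in\mathbb R^3_+$ and $\nu^-\cdot a\ge0\ge\nu^+\cdot b$. Then $2\nu_1^-\le\nu_2^-\le\frac13$ and $2\nu_1^+\le\nu_3^+\le\frac13$, contradicting $\nu_1^-+\nu_1^+=\frac43$. So (vii) excludes this arc. The same holds for all unit vectors near $a$ and $b$.

(2) Every strict splitting is realized by a minimizer. Let $F$ be a fixed closed set, and suppose that $a,b\in F$ and

$$q^-\cdot a=q^+\cdot b=H(q^\pm)=c,\qquad q^+-q^-=\nu^-+\nu^+,\qquad \nu^-\cdot a>0>\nu^+\cdot b,$$

with $0\notin[\nu^-,\nu^+]$. Take $h(x)=\min\{\nu^-\cdot x,\nu^+\cdot x\}$, $g=q^-\cdot x(0)-q^+\cdot x(1)$ and free endpoints.

The broken line with velocities $a,b$ which passes through $0$ at time $\frac12$ has cost $-c$. A nearby feasible arc starts in one of the two half-spaces and ends in the other, so it lies in both at some time $s$. Its cost is at least $-c-(\nu^-+\nu^+)\cdot x(s)\ge-c$. The broken line is thus a local minimizer. Since $\frac12$ is the only active time, (i)–(v) force its costate to be a positive multiple of the one which jumps from $q^-$ to $q^+$.

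(3) If $h$ is smooth, or a maximum of finitely many smooth functions, then (vii) follows from feasibility. The new information concerns re-entrant boundary points. We do not assert that $\xi^\pm$ are limiting subgradients.

(4) Time dependence can be introduced by adjoining $t$ to the state, provided the resulting data satisfy the hypotheses. For jointly Lipschitz $h(t,x)$, Theorem 5 gives a joint hybrid subgradient $(\gamma_0,\gamma)$ with $\gamma_0+\gamma\cdot\dot{\bar x}=0$ at $\mu$-a.e. interior continuity point of $\dot{\bar x}$. Hence $\gamma\ne0$ there whenever the joint hybrid subdifferential omits the origin. This remains true when $0\in\partial_x^>h$, a case in which (i)–(v) can be met trivially, as noted in [13].

## 3. A CONVERSE FOR MINIMUM TIME PROBLEMS

Condition (v) sees the constraint only through a convex set of subgradients. We now ask which arcs are optimal for *some* constraint with subgradients in a given set. When $F=B$ we have $q=\dot{\bar x}$, and the question concerns shortest paths in Lipschitz domains.

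**Theorem 6.** *Let $F\subset\mathbb R^n$ be compact and strictly convex, with $C^1$ boundary and $0\in\operatorname{int}F$. Let $\Xi$ be a nonempty compact convex set with $0\notin\Xi$, and put $\mathcal N:=\mathbb R_+\Xi$. For an arc $\bar x$ with $\dot{\bar x}\in F$ a.e., the following are equivalent.*

(a) *For every $t_0\in(0,1)$ and $\epsilon>0$ there are $t_1<t_0<t_2$ and a Lipschitz function $h$, with $\partial h(x)\subset\Xi+\epsilon B$ for all $x$, such that $\bar x|_{[t_1,t_2]}$ is a minimum time arc between its endpoints subject to $\dot x\in F$ and $h(x)\le0$.*

(b) *There is $q:(0,1)\to\mathbb R^n$ such that $q\cdot\dot{\bar x}=H(q)=1$ a.e., $q(t')-q(t)\in\mathcal N$ whenever $t<t'$, and every jump of $q$ satisfies (3) with $\nu^\pm\in\mathcal N$, $a=\dot{\bar x}(t-)$ and $b=\dot{\bar x}(t+)$.*

In (b), $q$ has bounded variation because $\mathcal N$ is pointed. The one-sided limits of $\dot{\bar x}$ exist because the maximizer of $q\cdot v$ over $F$ depends continuously on $q\ne0$. By Comment (1), the theorem is false if (3) is omitted. The proof is in Section 6.

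## 4. PROOF OF THEOREM 3

We begin with two facts which are also used in Section 5.

**Lemma 7.** *Let $h$ be Lipschitz near the segment $[x,x+d]$, with $h(x)\le0$. Suppose that $\xi\cdot d\le0$ for all $\xi\in\partial h(x')$, at every point $x'$ of the segment where $h(x')>0$. Then $h(x+d)\le0$.*

*Proof.* The derivative of $r\mapsto h(x+rd)$ lies a.e. in $\operatorname{co}\partial h(x+rd)\cdot d$. So the positive part of this function is nonincreasing. $\square$

**Lemma 8** (cf. [12, Proposition 9.2.1]). *Let $A_i,A:[0,1]\rightrightarrows\mathbb R^n$ take values in a fixed ball. Suppose that $A$ has closed graph and convex, possibly empty, values, and that $\limsup_i\operatorname{Gr}A_i\subset\operatorname{Gr}A$. If $\mu_i\to\mu$ weakly$^*$ and $\gamma_i(t)\in A_i(t)$ $\mu_i$-a.e., then along a subsequence $\gamma_i\,d\mu_i\to\gamma\,d\mu$ weakly$^*$, with $\gamma(t)\in A(t)$ $\mu$-a.e.*

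*Proof.* Along a subsequence, the images of $\mu_i$ under $t\mapsto(t,\gamma_i(t))$ converge to a measure on $\operatorname{Gr}A$. Disintegrate it over $\mu$ and take barycentres. $\square$

We shall pass to limits as in [13]. Suppose that a sequence of multipliers satisfies (i)–(iv), with $\gamma_i(t)\in A_i(t)$ as in the lemma. By (H2), $|\dot p_i|\le(k_F+\beta_F)|q_i|$. Along a subsequence, $\lambda_i$ converges, $p_i$ converges uniformly, $\dot p_i$ converges weakly in $L^1$, and $\mu_i$ and $\gamma_i\,d\mu_i$ converge weakly$^*$. Then $q_i(t)\to q(t)$ off the atoms of $\mu$, and $q_i(1+)\to q(1+)$. Conditions (i), (iii) and (iv) pass to the limit directly. Condition (ii) does so by the theorems of Mazur and Carathéodory and the closed graph of the limiting normal cone.

For the rest of this section $F$ and $h$ are independent of $t$. Let $\mathcal M$ be the set of all $(\lambda,p,\mu,\gamma\,d\mu,c)$ satisfying (i)–(vi). By the preceding argument it is a compact metric space. The next lemma allows (vii) to be carried to a limit. In it, $A(s)=\partial^>h(\bar x(s))$.

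**Lemma 9.** *Let $t\in\mathcal T$ and $s_i\to t$. Let $(p_i,\mu_i,\gamma_i\,d\mu_i)$ converge as above to a limit satisfying (vi). Suppose that*

$$\mu_i=\mu_i^-+\mu_i^+,\qquad \gamma_i\,d\mu_i=\gamma_i^-d\mu_i^-+\gamma_i^+d\mu_i^+,$$

*where $\mu_i^-$ and $\mu_i^+$ are nonnegative measures on $[0,s_i]$ and $[s_i,1]$ respectively, and $\gamma_i^\pm$ are selections of multifunctions $A_i$ as in Lemma 8. Put $q_i^*:=p_i(s_i)+\int\gamma_i^-d\mu_i^-$. If*

$$\liminf_i\max_{a\in D^-(t)}q_i^*\cdot a\ge c,\qquad \liminf_i\max_{b\in D^+(t)}q_i^*\cdot b\ge c,\tag{7}$$

*then the limit satisfies (vii) at $t$.*

*Proof.* Apply Lemma 8 to the two parts separately. The limits $\mu^-$ and $\mu^+$ are carried by $[0,t]$ and $[t,1]$. Hence $q_i^*$ tends to

$$q^*=q(t-)+\mu^-(\{t\})\gamma^-(t)=q(t+)-\mu^+(\{t\})\gamma^+(t).$$

By (7), the inequalities (5) hold for some $a\in D^-(t)$ and $b\in D^+(t)$. If $t$ is an atom, this is (vii) with $\theta=\mu^-(\{t\})/\mu(\{t\})$. $\square$

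Taking $s_i=t$, and splitting any atom at $t$ according to (vii), we see that the members of $\mathcal M$ which satisfy (vii) at $t$ form a closed set. By the finite intersection property, *it suffices to find a member of $\mathcal M$ satisfying (vii) on a given finite set $T\subset\mathcal T$.* We may discard those $t\in T$ for which $\partial^>h(\bar x(t))$ is empty, since they cannot be atoms.

Choose finitely many times at which (H2) holds and whose images are $\delta/2$-dense in $\bar x([0,1])$. After halving $\delta$, we obtain a constant $k$ such that

$$d_{F(x)}(v)\le k(1+|v|)|x-x'|\quad\text{for }v\in F(x'),\ \ x,x'\in\bar x(s)+\delta B,\ \ s\in[0,1].\tag{8}$$

**Step 1. An auxiliary problem.** Fix $M\ge1$ with $|\dot{\bar x}|\le M$ a.e. near $T$. For small $\eta>0$ the *windows* $I_t:=(t-\eta,t+\eta)$, $t\in T$, have disjoint closures in $(0,1)$. Let $W$ be their union. The parameter $\epsilon\in(0,\eta/2)$ will be taken small, depending on $\eta$. Put

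$$F_0(y):=\big(F(y)\cap(M+1)B\big)\cup\{v:|v|=M+1\}.$$

By (8), $F_0$ is Lipschitz with rank $k(M+2)$ on each ball $\bar x(s)+\delta B$. Indeed, a segment which leaves $(M+1)B$ meets the added sphere.

For $z=(\tau,y)\in\mathbb R\times\mathbb R^n$ define

$$
G(s,z):=\begin{cases}\{w(1,v):\ \frac12\le w\le2,\ v\in F(y)\},& s\notin W,\\[2pt]
\{w(1,v):\ 0\le w\le 2,\ v\in F_0(y)\},& s\in W.\end{cases}
$$

Each $G(s,\cdot)$ has closed graph and satisfies (8) with constant $k':=2k(M+2)$. The arc $\bar z(s):=(s,\bar x(s))$ is a trajectory of $G$.

We smooth the constraint on the windows. For $t\in T$ let

$$\Xi_t:=\overline{\operatorname{co}}\,\{\xi\in\partial h(x):\ |x-\bar x(t)|\le2M\eta,\ h(x)>0\},\qquad \tilde h_t(y):=\min_{s\in\bar I_t}\sigma_{\Xi_t}(y-\bar x(s)).$$

Then $\tilde h_t\le0$ on $\bar x(\bar I_t)$, and $\tilde h_t(y')-\tilde h_t(y)\le\sigma_{\Xi_t}(y'-y)$. Mollifying and adding a small constant, we obtain a smooth function $f_t$ with

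$$\tilde h_t\le f_t\le\tilde h_t+\epsilon^2,\qquad \nabla f_t\in\Xi_t\ \text{ everywhere}.$$

Let $h_\epsilon(s,\cdot)$ equal $f_t$ for $s\in I_t$, $\max\{f_t,h\}$ at the endpoints of $I_t$, and $h$ otherwise. This function satisfies (H3), and $h_\epsilon(s,\bar x(s))\le\epsilon^2$. By Lemma 7,

$$|y-\bar x(s)|\le\eta\ \text{ and }\ h_\epsilon(s,y)\le0\quad\text{imply}\quad h(y)\le0.\tag{9}$$

Write $\bar g:=g(\bar x(0),\bar x(1))$ and $C':=\{((0,x_0),(1,x_1)):(x_0,x_1)\in C\}$. With a constant $\Lambda$ to be fixed in Step 2, define

$$m(z):=\max\Big\{g(y(0),y(1))-\bar g+\epsilon^2,\ \ d_{C'}(z(0),z(1)),\ \ \max_sh_\epsilon(s,y(s))\Big\},$$

$$\Phi(z):=m(z)+\Lambda\int_W|\dot y-\dot\tau\,\dot{\bar x}|\,ds .$$

The $G$-trajectories in a small closed $W^{1,1}$ ball about $\bar z$ form a complete metric space. On it $\Phi$ is continuous and nonnegative, and $\Phi(\bar z)=\epsilon^2$. By Ekeland's principle there is a $G$-trajectory, from now on denoted by $z=(\tau,y)$, which minimizes $\Phi+\epsilon\|\cdot-z\|_{W^{1,1}}$ and satisfies $\|z-\bar z\|_{W^{1,1}}\le\epsilon$. Write $\dot z=w(1,v)$.

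**Step 2. Multipliers.** Introduce a constant state $r$, replace $\max_s h_\epsilon$ by $r$ in the cost, and impose the state constraint $h_\epsilon-r\le0$. Then $(z,m(z))$ is a $W^{1,1}$ local minimizer of a problem with free endpoints. Its running cost does not depend on the state, and is Lipschitz in the velocity with rank

$$\kappa(s):=\epsilon+\Lambda(M+1)\chi_W(s),$$

where $\chi_W$ is the characteristic function of $W$.

Absorb the running cost into the dynamics by means of its epigraph, apply Theorem 2, and use the sum rule, as in the proof of [13, Proposition 8]. Let $\lambda_0$ be the cost multiplier. The dynamics do not depend on $\tau$ or $r$, so the corresponding components of the adjoint arc are constant. Write its $z$-component as $P=(-c,p)$, and put $Q=(-c,q)$. Then

$$\dot P(s)\in\operatorname{co}\{\zeta:\ (\zeta,Q(s)+e)\in N_{\operatorname{Gr}G(s,\cdot)}(z(s),\dot z(s)),\ |e|\le\lambda_0\kappa(s)\}\quad\text{a.e.}\tag{10}$$

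The max rule gives nonnegative weights $\alpha_1,\alpha_2,\alpha_3$ with sum $1$ such that

$$(P(0),-Q(1+))\in\lambda_0(\alpha_1\partial g+\alpha_2\partial d_{C'}+\epsilon B),\qquad \|\mu\|=\lambda_0\alpha_3.\tag{11}$$

The subdifferentials are taken at $(z(0),z(1))$, and $\alpha_2=0$ unless $d_{C'}(z(0),z(1))=m(z)$. The measure $\mu$ is carried by $\{s:h_\epsilon(s,y(s))=m(z)\}$. Moreover $|\gamma|\le k_h$, and $\gamma(s)=\nabla f_t(y(s))$ on $I_t$.

By (10) and the analogue of (8) for $G$,

$$|\dot P|\le k'(1+|\dot z|)(|Q|+\lambda_0\kappa).\tag{12}$$

If $\lambda_0=0$, then (11), (12) and Gronwall's inequality make all the multipliers vanish. So we may scale to $\lambda_0=1$.

Now $P(0)$, $\|\mu\|$ and $\|\dot z\|_{L^1}$ are bounded independently of $\Lambda$, $\eta$ and $\epsilon$. Also $|\dot z|\le2(M+2)$ on $W$, a set of measure $2\eta|T|$. Gronwall's inequality therefore gives

$$|Q(s)|\le K_0(1+\Lambda\eta)\quad\text{for all }s,$$

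with $K_0\ge1$ independent of $\Lambda$, $\eta$ and $\epsilon$. Fix $\Lambda:=4K_0$ and require $\eta\le1/\Lambda$. Then $|Q|\le\Lambda/2$. Below, the constants implied by $O(\epsilon)$ do not depend on $\eta$ or $\epsilon$.

**Step 3. The velocity on the windows.** For a.e. $s\in W$, the Weierstrass condition says that $(w,v)=(w(s),v(s))$ maximizes

$$w'\big(q\cdot v'-c-\Lambda|v'-\dot{\bar x}|\big)-\epsilon\,|w'(1,v')-w(1,v)|$$

over $w'\in[0,2]$ and $v'\in F_0(y(s))$. Suppose that $w(s)>0$. Take $w'=w$ and $v'\in F_0(y(s))$ with $|v'-\dot{\bar x}(s)|\le k'\epsilon$. Since $|q|+\epsilon\le3\Lambda/4$, we find

$$\Lambda|v-\dot{\bar x}|\le\Lambda k'\epsilon+\tfrac34\Lambda\big(|v-\dot{\bar x}|+k'\epsilon\big).$$

Comparing also with $w'=0$, we conclude that

$$|v-\dot{\bar x}|\le7k'\epsilon,\qquad q\cdot v\ge c-(M+2)\epsilon\qquad\text{a.e. on }W\cap\{w>0\}.\tag{13}$$

In particular, for small $\epsilon$ the added sphere is not used, and $v(s)\in F(y(s))$ a.e. where $w(s)>0$.

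We claim that, for fixed $\eta$, $m(z)>0$ for all small $\epsilon$. Suppose instead that $m(z)=0$ along a sequence $\epsilon\to0$. Then $\tau$ maps $[0,1]$ onto itself and carries the measure $w\,ds$ to Lebesgue measure. The formula $x(\tau(s))=y(s)$ defines an $F$-trajectory, with $\dot x(\tau(s))=v(s)$ for $w\,ds$-a.e. $s$. By (9) it is feasible for (P), and its cost is at most $\bar g-\epsilon^2$.

For any continuous function $\psi$, a change of variables gives

$$\|\dot x-\dot{\bar x}\|_{L^1}\le\|\dot y-\dot{\bar x}\|_{L^1}+\|\psi-w\,(\psi\circ\tau)\|_{L^1}+2\|\psi-\dot{\bar x}\|_{L^1}.$$

The first two terms tend to zero with $\epsilon$, and the last can be made arbitrarily small. So $x\to\bar x$ in $W^{1,1}$, contradicting local minimality. This proves the claim.

The constraint is thus active only at a positive level of $h_\epsilon$. It follows that, $\mu$-a.e.,

$$\gamma(s)\in\Xi_t\ \text{ on }\bar I_t,\qquad \gamma(s)\in\partial^>h(y(s))\ \text{ off }\overline W.\tag{14}$$

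**Step 4. The intermediate costate.** Fix $t\in T$ and let

$$J=[s^-,s^+]:=\{s:\tau(s)=\tau(t)\}.$$

This interval, which may be a point, contains $t$ and lies within $2\epsilon$ of it. The arc $y$ is constant on $J$. The set $\{w>0\}$ has positive measure in every interval $(s^--\rho,s^-)$ and in every interval $(s^+,s^++\rho)$.

Let $q^*$ be the right limit of $q$ at $s^+$, and put $\nu:=\mu(J)\nabla f_t(y(t))$. By (12), $\dot p$ is uniformly bounded on $W$, so

$$q^*=\lim_{s\uparrow s^-}q(s)+\nu+O(\epsilon).\tag{15}$$

We claim that each of $(t-\eta,t)$ and $(t,t+\eta)$ contains a set of positive measure on which

$$w(s)>0\quad\text{and}\quad q^*\cdot v(s)\ge c-O(\epsilon).\tag{16}$$

On the right this follows from (13), on taking $s$ just above $s^+$. If $\nu=0$, it follows on the left from (13) and (15).

If $\nu\ne0$, the constraint is active on $J$, so $s^-$ maximizes $f_t\circ y$ over $I_t$. Every short interval $(s^--\rho,s^-)$ then contains a set of positive measure on which

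$$w(s)>0\quad\text{and}\quad\nabla f_t(y(s))\cdot v(s)\ge0,$$

for otherwise $f_t(y(s^-))<f_t(y(s^--\rho))$. For small $\rho$ we have $\nu\cdot v(s)\ge-\epsilon$ on this set. Together with (13) and (15), this gives (16).

**Step 5. Passage to the limit.** Take $\eta_i\to0$, choose $\epsilon_i$ small enough for Steps 1–4, and index the resulting objects by $i$. Then $z_i\to\bar z$ in $W^{1,1}$, and by (12) the $\dot P_i$ are uniformly integrable.

Pass to a subsequence along which $\dot z_i\to\dot{\bar z}$ a.e., $P_i\to P=(-c,p)$ uniformly, $\dot P_i\to\dot P$ weakly in $L^1$, $\mu_i\to\mu$ weakly$^*$, and the weights converge. Let $\lambda$ be the limit of the first weights. As $\eta\to0$, the sets $\Xi_t$ decrease to $\partial^>h(\bar x(t))$. So (14) and Lemma 8 give $\gamma_i\,d\mu_i\to\gamma\,d\mu$ along a further subsequence, with (v).

Every $s\notin T$ lies outside the windows for large $i$. The limit argument described after Lemma 8 therefore gives the Euler Lagrange and Weierstrass conditions at $\bar z$ for the multifunction

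$$\{w(1,v):\ \tfrac12\le w\le2,\ v\in F(y)\}.$$

The Weierstrass condition yields (iv) on taking $w=1$, and (vi) on varying $w$. The map $(y,v,w)\mapsto(y,w,wv)$ is a diffeomorphism near $w=1$, and transforming normal cones by it yields (ii). Condition (iii) follows from (11).

Suppose that $\lambda=0$ and $\mu=0$. Then the second weights tend to $1$. Since $m(z_i)>0$, the subgradients of $d_{C'}$ in (11) are eventually taken outside $C'$ and have norm $1$. Hence $P\ne0$. It follows that $p\ne0$, because otherwise (vi) would give $c=0$ too. We can therefore scale the multipliers to obtain (i).

Finally fix $t\in T$, and split $\mu_i$ into its restrictions to $[0,s_i^+]$ and $(s_i^+,1]$. By (13), the velocities $v_i(s)$ in (16) approach $D^-(t)$ on the left of $t$ and $D^+(t)$ on the right. Thus (7) holds, and Lemma 9 gives (vii) at $t$. Theorem 3 is proved. $\square$

## 5. PROOF OF THEOREM 5

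In the spirit of [5], we replace the state constraint by convex cones of feasible displacements. These cones are larger than the polar of $\partial^>h$, because a displaced point can be compared with $\bar x$ at a different time.

For $t\in(0,1)$ let $\Gamma(t)$ be the set of vectors having a representation (6). For $t=0,1$ put $\Gamma(t):=\partial^>h(\bar x(t))$. These sets are compact and convex, and are contained in $\partial^>h(\bar x(t))$.

The graph of $\Gamma$ is closed. For if $t_i\uparrow t\in(0,1)$ strictly, both one-sided velocities at $t_i$ tend to $\dot{\bar x}(t-)$. A limit of points of $\Gamma(t_i)$ is then a member of $\partial^>h(\bar x(t))$ orthogonal to $\dot{\bar x}(t-)$, and satisfies (6) with $\theta=1$. Limits from the right are treated with $\theta=0$.

For $\epsilon>0$ define, with the convention $\sigma_\emptyset=-\infty$,

$$\Gamma_\epsilon(t):=\operatorname{co}\bigcup_{|s-t|\le\epsilon}\Gamma(s)+\epsilon B,\qquad h_\epsilon(t,x):=\max\{-1,\ \sigma_{\Gamma_\epsilon(t)}(x-\bar x(t))\}.$$

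Then $h_\epsilon$ satisfies (H3), $h_\epsilon(t,\bar x(t))\le0$, and $\partial_x^>h_\epsilon(t,\bar x(t))\subset\Gamma_\epsilon(t)$. We claim that there is $\delta_\epsilon>0$ such that

$$|x-\bar x(t)|\le\delta_\epsilon\ \text{ and }\ h_\epsilon(t,x)\le0\quad\text{imply}\quad h(x)\le0.\tag{17}$$

Granted this, $\bar x$ remains a local minimizer when $h$ is replaced by $h_\epsilon$. Theorem 2 gives multipliers with $\gamma(t)\in\Gamma_\epsilon(t)$ $\mu$-a.e. Letting $\epsilon\to0$ with the help of Lemma 8 proves the theorem.

Suppose that (17) fails. Then there are $t_i\to t$ and nonzero $e_i\to0$, with $e_i/|e_i|\to u$, such that

$$h(\bar x(t_i)+e_i)>0\ \ge\ h_\epsilon(t_i,\bar x(t_i)+e_i).$$

Hence $\Xi:=\partial^>h(\bar x(t))$ is nonempty, and $\gamma\cdot u\le-\epsilon$ for all $\gamma\in\Gamma(t)$.

Let $U:=\{d:\sigma_\Xi(d)<0\}$, an open convex cone. It is enough to find $\rho\in\mathbb R$ such that, along a subsequence,

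$$\frac{\bar x(t_i)+e_i-\bar x(t_i-\rho|e_i|)}{|e_i|}\ \longrightarrow\ d\in U.\tag{18}$$

Indeed Lemma 7, applied on the segment from $\bar x(t_i-\rho|e_i|)$ to $\bar x(t_i)+e_i$, then gives a contradiction for large $i$. If $t$ is $0$ or $1$, take $\rho=0$.

Otherwise write $a=\dot{\bar x}(t-)$ and $b=\dot{\bar x}(t+)$, and consider the compact convex set

$$S:=\{(\theta\xi^-,(1-\theta)\xi^+):\ \theta\in[0,1],\ \xi^\pm\in\Xi\}.$$

For every $(\nu^-,\nu^+)\in S$,

$$\inf_{\alpha\ge\beta}\ \big[\nu^-\cdot(u+\alpha a)+\nu^+\cdot(u+\beta b)\big]\le-\epsilon .$$

This is because the infimum is $-\infty$ unless $\nu^-\cdot a=-\nu^+\cdot b\ge0$, and in that case $\nu^-+\nu^+\in\Gamma(t)$. By the minimax theorem there are real numbers $\alpha\ge\beta$ with

$$u+\alpha a\in U,\qquad u+\beta b\in U .$$

We may assume that $(t_i-t)/|e_i|\to r\in[-\infty,\infty]$. There are four cases.

- If $r\ge0$ and $r\ge\beta$, take $\rho=\beta$. Then $d=u+\beta b$.
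- If $r<0$ and $r\le\alpha$, take $\rho=\alpha$. Then $d=u+\alpha a$.
- If $0\le r<\beta$, take $\rho=r+\alpha(1-r/\beta)$. Then $d=\frac r\beta(u+\beta b)+(1-\frac r\beta)(u+\alpha a)$.
- If $\alpha<r<0$, take $\rho=r+\beta(1-r/\alpha)$. Then $d=\frac r\alpha(u+\alpha a)+(1-\frac r\alpha)(u+\beta b)$.

In each case $d\in U$. This proves (18), and with it the theorem. $\square$

## 6. PROOF OF THEOREM 6

For $\epsilon>0$ let $K:=\{e:\sigma_{\Xi+\epsilon B}(e)\le0\}$.

**(a) implies (b).** Take $\epsilon$ so small that $0\notin\Xi+\epsilon B$, and let $h,t_1,t_2$ be as in (a). The cone $K$ has interior points, and $X:=\{h\le0\}$ satisfies $X+K\subset X$. Any $x,x'\in X$ can therefore be joined in $X$, through a point of $(x+K)\cap(x'+K)$, in time at most $L|x-x'|$, where $L$ is a constant.

It follows that the subarc, rescaled to $[0,1]$ and paired with $\omega\equiv t_2-t_1$, is a local minimizer of

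$$\omega(0)+L|x(0)-\bar x(t_1)|+L|x(1)-\bar x(t_2)|$$

subject to $\dot x\in\omega F$, $\dot\omega=0$ and $h(x)\le0$, with free endpoints.

Apply Theorem 3, and let $p$ and $q$ denote the $x$-components of the adjoint arc and costate. Then $p$ is constant and $c=\omega H(q)\ge0$ a.e. If $c=0$, then $q=0$ a.e. The $\omega$-component of the adjoint arc is then constant, and (iii) gives $\lambda=0$. Hence the adjoint arc vanishes and $\int\gamma\,d\mu=0$. Since $0\notin\Xi+\epsilon B$, also $\mu=0$, contrary to (i). So $c>0$, and we can scale to $H(q)=1$.

As $F$ has $C^1$ boundary, $q$ is determined a.e. by $\dot{\bar x}$. The costates for different $t_0$ and $\epsilon$ thus fit together into one left continuous function on $(0,1)$. Its increments lie in $\mathbb R_+(\Xi+\epsilon B)$ for every small $\epsilon$, hence in $\mathcal N$. At a given jump, the vectors $\nu^\pm$ supplied by (vii) stay bounded as $\epsilon\to0$, since their sum is fixed and they lie in a fixed closed pointed convex cone. A limit of them satisfies (3). This proves (b).

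**(b) implies (a).** Fix $t_0$ and $\epsilon$. There is $\epsilon_0\in(0,1]$ such that

$$\xi\cdot e\le-\epsilon_0|e|\quad\text{for all unit vectors }\xi\in\mathcal N\text{ and all }e\in K.\tag{19}$$

For a short interval $I=[t_1,t_2]$ about $t_0$, put

$$h(x):=\min_{s\in I}\sigma_{\Xi+\epsilon B}(x-\bar x(s)).$$

Then $\partial h\subset\Xi+\epsilon B$ everywhere, and $\{h\le0\}=\bar x(I)+K$.

Write $dq=\gamma\,d\mu$, where $\mu=|dq|$ and $\gamma(s)$ is a unit vector in $\mathcal N$. For $s\in I$ define the cross-section

$$S(s):=\big(\bar x([t_1,s])+K\big)\cap\big(\bar x([s,t_2])+K\big).$$

**Lemma 10.** *If $I$ is short enough, then for $\mu$-a.e. $s\in(t_1,t_2)$,*

$$\gamma(s)\cdot(z-\bar x(s))\le0\quad\text{for all }z\in S(s).$$

*Proof.* We may assume that $t_0\in\operatorname{supp}\mu$. Put $a=\dot{\bar x}(t_0-)$ and $b=\dot{\bar x}(t_0+)$. Let $\rho$ be the least number such that $|\dot{\bar x}-a|\le\rho$ a.e. on $(t_1,t_0)$ and $|\dot{\bar x}-b|\le\rho$ a.e. on $(t_0,t_2)$. It tends to zero as $I$ shrinks.

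For a.e. $s<s'$ we have

$$(q(s')-q(s))\cdot\dot{\bar x}(s)\ \le\ 0\ \le\ (q(s')-q(s))\cdot\dot{\bar x}(s').$$

On $(t_1,t_0)$ this gives $|(q(s')-q(s))\cdot a|\le\rho\,\mu([s,s'])$, and similarly on the right. Therefore

$$|\gamma\cdot a|\le\rho\ \ \mu\text{-a.e. on }(t_1,t_0),\qquad |\gamma\cdot b|\le\rho\ \ \mu\text{-a.e. on }(t_0,t_2).\tag{20}$$

Next we find unit vectors $\xi^\pm\in\mathcal N$ such that

$$\xi^-\cdot v\ \ge\ 0\ \ge\ \xi^+\cdot v\quad\text{for all }v\in[a,b],\tag{21}$$

and such that the jump $\Delta$ of $q$ at $t_0$ is a nonnegative combination of them. Note that $\Delta\cdot a\le0\le\Delta\cdot b$, since $H(q(t_0\pm))=1$.

If $a=b$, take $\xi^\pm=\gamma(t_0)$ when $t_0$ is an atom. When it is not, take for $\xi^\pm$ a limit of values of $\gamma$ satisfying (20) as $I$ shrinks.

If $a\ne b$, neither of the vectors $\nu^\pm$ in (3) vanishes. For example, $\nu^+=0$ would give $q(t_0+)\cdot a\ge1$, and so $a=b$ by strict convexity. Take $\xi^\pm=\nu^\pm/|\nu^\pm|$. Then (21) follows from (3) and the inequalities for $\Delta$.

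In both cases $\kappa:=d_{[a,b]}(0)$ is positive, because (5) holds with $c=1$. Take $I$ so short that $\rho\le\epsilon_0^2\kappa/8$.

Let $z\in S(s)$, say

$$z=\bar x(s_1)+e_1=\bar x(s_2)+e_2,\qquad s_1\le s\le s_2,\quad e_1,e_2\in K.$$

Put $l=s_2-s_1$. The vector $d:=e_1-e_2=\bar x(s_2)-\bar x(s_1)$ belongs to $l([a,b]+\rho B)$. By (21) and (19),

$$\rho l\ \ge\ \xi^+\cdot d\ \ge\ \epsilon_0|e_2|-|e_1|\ \ge\ \epsilon_0|d|-2|e_1|\ \ge\ \epsilon_0(\kappa-\rho)l-2|e_1| .$$

Hence $|e_1|\ge\epsilon_0\kappa l/4$. The same argument with $\xi^-$ gives $|e_2|\ge\epsilon_0\kappa l/4$.

If $s\le t_0$ and $\xi\in\mathcal N$ is a unit vector with $\xi\cdot a\ge-\rho$, then

$$\xi\cdot(z-\bar x(s))=\xi\cdot e_1-\xi\cdot(\bar x(s)-\bar x(s_1))\le-\tfrac14\epsilon_0^2\kappa l+2\rho l\le0 .$$

Using $e_2$, we reach the same conclusion if $s\ge t_0$ and $\xi\cdot b\le\rho$. By (20), these two statements cover $\xi=\gamma(s)$ for $\mu$-a.e. $s\ne t_0$. At $s=t_0$ they cover $\xi^-$ and $\xi^+$, and hence $\Delta$. $\square$

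Now let $x:[0,\omega]\to\bar x(I)+K$ be any $F$-trajectory from $\bar x(t_1)$ to $\bar x(t_2)$. For $s\in(t_1,t_2)$ let $\tau(s)$ be the last time at which $x$ lies in the closed set $\bar x([t_1,s])+K$. The function $\tau$ is nondecreasing. The final point of $x$, and all its points after time $\tau(s)$, lie in the closed set $\bar x([s,t_2])+K$. Hence $x(\tau(s))\in S(s)$.

Define

$$\tilde q(r):=q(t_1+)+\int_{\{s\in(t_1,t_2):\ \tau(s)<r\}}\gamma\,d\mu .$$

The domain of integration is an initial subinterval of $(t_1,t_2)$. So $\tilde q(r)$ is a one-sided limit of $q$, and $H(\tilde q(r))=1$. Fubini's theorem and Lemma 10 give

$$
\begin{aligned}
\omega\ \ge\ \int_0^\omega\tilde q\cdot\dot x\,dr
&=q(t_1+)\cdot(\bar x(t_2)-\bar x(t_1))+\int_{(t_1,t_2)}\gamma(s)\cdot\big(\bar x(t_2)-x(\tau(s))\big)\,\mu(ds)\\
&\ge q(t_1+)\cdot(\bar x(t_2)-\bar x(t_1))+\int_{(t_1,t_2)}\gamma(s)\cdot\big(\bar x(t_2)-\bar x(s)\big)\,\mu(ds)\\
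&=\int_{t_1}^{t_2}q\cdot\dot{\bar x}\,ds\ =\ t_2-t_1 .
\end{aligned}
$$

Thus $\bar x|_I$ is a minimum time arc, and Theorem 6 is proved. $\square$
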